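\documentclass[10pt,final,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\G}{\mathrm{G}}
\newcommand{\dist}{\mathrm{dist}}

\title{\LARGE\bf Optimal rates of regularized sample average approximation\\
for nonsmooth monotone stochastic variational inequality problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic variational inequalities on compact convex sets whose sampled mappings are monotone and uniformly bounded, but need not be continuous. With $N$ samples, stochastic approximation attains an expected gap of order $N^{-1/2}$ in every dimension. We determine the corresponding worst-case rates of sample average approximation. Without regularization, the rate in dimension $n$ is exactly of order $\min\{1,\sqrt{n/N}\}$, once $n$ exceeds an absolute constant. Tikhonov regularization gives $N^{-1/3}$ in every dimension. Our main result is that no deterministic, data-independent monotone regularizer improves on $N^{-1/3}$ when $N$ is large and $n$ is at least a constant times $N^{7/3}$. This separates variational inequalities from convex minimization, where Tikhonov regularization is optimal. Finally, $k$ Tikhonov stages with prescribed parameters and $N$ fresh samples each attain $N^{-k/(2k+1)}$. This exponent is optimal for such schemes when $N$ is large in terms of $k$ and $n$ is at least a constant times $N$. All lower bounds hold already for convex-concave games on a product of two balls.
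\end{abstract}

\section{Introduction}\label{sec:intro}
Variational inequalities (VIs) provide a common language for convex minimization, zero-sum games and many equilibrium models \cite{FP03}. For a convex set $X\subset\Real^n$ and a mapping $F:X\to\Real^n$, the problem VI$(X,F)$ asks for $x^*\in X$ with $F(x^*)^T(y-x^*)\ge0$ for all $y\in X$. In the stochastic problem, $F(x)=\E[\Phi(x,\xi)]$, and the law of $\xi$ is known only through independent samples. When $F$ is monotone, the quality of a point is measured by the gap function
\begin{equation}\label{eq:gap}
\G(x)\triangleq\sup_{y\in X}F(y)^T(x-y).
\end{equation}

There are two standard ways to use $N$ samples. Stochastic approximation (SA) spends them on small steps. It attains the optimal rate $\E[\G]={\cal O}(N^{-1/2})$, with a constant independent of the dimension \cite{NJLS09,JNT11}. Yousefian, Nedi\'c and Shanbhag \cite{YNS14} obtained the rate $N^{-1/2}$ with smoothed extragradient steps and a family of averaging weights. Their concern was robustness: the rate should survive when the mapping is merely bounded and has no Lipschitz constant. Sample average approximation (SAA) instead solves the VI for the empirical mean of $\Phi$, often after adding a regularizer \cite{GOR99,Xu10}. We ask whether SAA is robust in the same sense.

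For Lipschitz convex minimization the answer is known. Unregularized SAA can overfit \cite{SSSS09}, and up to logarithms it needs $n/\epsilon+1/\epsilon^2$ samples for accuracy $\epsilon$ \cite{Fel16,CLY24}. One Tikhonov term removes the dependence on $n$ and restores the optimal rate \cite{SSSS09}. For games, the same argument gives $N^{-1/2}$ for a weaker criterion, in which the expectation is taken before the supremum \cite{ZHWZ21}. Bassily, Guzm\'an and Menart reached the optimal rate for the expected duality gap, up to logarithms, with logarithmically many stages of regularization \cite{BGM23}. They extended this to VIs with Lipschitz sampled mappings \cite{BGM24}. Randomly tilted empirical problems have recently been studied for bounded monotone operators under a stationarity criterion \cite{ADS26}. To our knowledge, it has remained unknown whether one regularized problem suffices for the gap \eqref{eq:gap}. We show that it does not. Our contributions, for sampled mappings that are monotone and uniformly bounded, are as follows.

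(1) \textit{The cost of the dimension:} Every solution of the unregularized problem has expected gap ${\cal O}(\sqrt{n/N})$, with no logarithmic factor and no continuity assumption (Theorem~\ref{thm:saa}). For $n$ above an absolute constant and $n\le N$, this order is attained by a game whose sampled problem has a unique solution (Theorem~\ref{thm:lowsaa}). Thus SAA needs $\Theta(n/\epsilon^2)$ samples, about $1/\epsilon$ times more than in minimization when $n\ge1/\epsilon$.

(2) \textit{The limit of regularization:} One Tikhonov term gives $N^{-1/3}$ in every dimension (Theorem~\ref{thm:stages}). For large $N$ and $n\gtrsim N^{7/3}$, every deterministic monotone regularizer chosen before seeing the data has worst-case expected gap $\Omega(N^{-1/3})$ (Theorem~\ref{thm:lowreg}). In high dimension, the best regularized SAA therefore needs $\Theta(\epsilon^{-3})$ samples, whereas SA needs $\Theta(\epsilon^{-2})$. The cause is nonsmoothness: for Lipschitz sampled mappings, one Tikhonov term gives $N^{-1/2}$ (Proposition~\ref{prop:lip}).

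(3) \textit{The value of each further stage:} With $k$ Tikhonov stages of $N$ samples each, the rate is $N^{-k/(2k+1)}$ (Theorem~\ref{thm:stages}). No prescribed choice of the $k$ parameters gives a better exponent when $n\gtrsim N$ and $N$ is large in terms of $k$ (Theorem~\ref{thm:lowstages}). So no fixed number of such stages matches SA.

Several of our tools have precedents. Replacing one sample is the stability method of \cite{BE02,SSSS09}, and increasing the regularization by stages comes from \cite{AZ18,BGM23}. A maximum over a code is Feldman's device for producing overfitting \cite{Fel16}. Sample-dependent linear terms that steer a method to a point encoding the sample appear in \cite{AKL21,BL26}. In our games, one player is steered to such a point, while the sample prevents the other player from exploiting it. The first player thus suffers a large gap after only a small displacement, which a regularizer cannot prevent.

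Section~\ref{sec:upper} defines the methods and proves the upper bounds. Section~\ref{sec:lower} constructs the games and proves the lower bounds. Section~\ref{sec:conc} lists what remains open.

\textbf{Notation:} The norm $\|\cdot\|$ is Euclidean, $\Pi_K$ is the projection on $K$, and $\|Y\|_2\triangleq(\E\|Y\|^2)^{1/2}$ for a random vector $Y$. We write $[M]$ for $\{1,\dots,M\}$, $\mathbf 1_s$ for the indicator vector of a set $s$, and $s\triangle t$ for the symmetric difference. The letter $c$ denotes a positive absolute constant that may change between occurrences.

\section{Sample Average Approximation Method}\label{sec:upper}
Let $\xi_1,\dots,\xi_N$ be independent copies of $\xi$, and set
\[
F_N(x)\triangleq\frac1N\sum_{i=1}^N\Phi(x,\xi_i).
\]
SAA solves VI$(X,F_N)$, and SAA with regularizer $R$ solves VI$(X,F_N+R)$.

\begin{assumption}\label{ass}
(a) The set $X\subset\Real^n$ is compact and convex, with diameter $D>0$. (b) The mapping $\Phi$ is jointly measurable. For every $\xi$, the mapping $\Phi(\cdot,\xi)$ is monotone on $X$ and satisfies $\|\Phi(\cdot,\xi)\|\le C$.
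\end{assumption}

Unlike \cite{YNS14}, we place these conditions on each sample, so that the sampled problem is itself monotone. The function $\G$ is nonnegative, $C$-Lipschitz and at most $CD$. Since our mappings may be discontinuous, we use the following notion of solution.

\begin{definition}[Weak solution]
A point $x\in X$ is a weak solution of VI$(X,A)$ if $A(y)^T(y-x)\ge0$ for all $y\in X$.
\end{definition}

Every monotone mapping on a compact convex set has a weak solution \cite{DF64}. If the mapping is also continuous, the weak solutions are the usual ones.

\begin{lemma}[Properties of the regularized solution]\label{lem:res}
Let $A$ be monotone on $X$, $\mu>0$ and $x^\circ\in X$. Then VI$(X,A+\mu(\cdot-x^\circ))$ has a unique weak solution $J=J^A_\mu(x^\circ)$. Moreover:

(a) $A(y)^T(y-J)\ge\mu(x^\circ-J)^T(y-J)$ for all $y\in X$.

(b) If $A'$ is monotone, $\|A-A'\|\le\eta$ on $X$, and $x'\in X$, then
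$\|J^A_\mu(x^\circ)-J^{A'}_\mu(x')\|\le\|x^\circ-x'\|+\eta/\mu$.
\end{lemma}
\begin{proof}
Let $J$ be any weak solution, and let $y_t=J+t(y-J)$ with $0<t<1$. Then
\[
A(y)^T(y-J)\ge A(y_t)^T(y-J)\ge\mu(x^\circ-y_t)^T(y-J),
\]
and $t\to0$ gives (a). Let $J'$ be any weak solution for $A'$ and $x'$. Apply (a) to both problems at $y=(J+J')/2$ and add. This gives
\[
(A(y)-A'(y))^T(J'-J)\ge\mu(x^\circ-x'+J'-J)^T(J'-J),
\]
which implies (b) and uniqueness.
\end{proof}

We first treat the unregularized method. Although a bounded monotone mapping $A$ has no modulus of continuity, its line integrals do. Define
\[
I_A(x,y)\triangleq\int_0^1A(y+t(x-y))^T(x-y)\,dt .
\]

\begin{lemma}[Properties of the line integral]\label{lem:line}
Let $A$ be monotone on $X$ with $\|A\|\le C$.

(a) We have $A(y)^T(x-y)\le I_A(x,y)$. A point $x$ is a weak solution if and only if $I_A(x,y)\le0$ for all $y\in X$.

(b) If $\|x-x'\|\le\delta$ and $\|y-y'\|\le\delta$, where $0<\delta\le D$, then
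$|I_A(x,y)-I_A(x',y')|\le6C\sqrt{D\delta}$.
\end{lemma}
\begin{proof}
The integrand is nondecreasing in $t$. It is nonpositive for $t<1$ when $x$ is a weak solution. These two facts prove (a).

For (b), put $\tau=\sqrt{\delta/D}$, $z_t=y+t(x-y)$ and $z'_t=y'+t(x'-y')$. For $t\le1-\tau$ we have $z'_{t+\tau}-z_t=\tau(x-y)+e$ with $\|e\|\le\delta$. By monotonicity,
\begin{align*}
A(z_t)^T(x-y)&\le A(z'_{t+\tau})^T(x-y)+2C\delta/\tau\\
&\le A(z'_{t+\tau})^T(x'-y')+4C\delta/\tau .
\end{align*}
Integrate over $[0,1-\tau]$. The omitted part of each line integral is at most $\tau CD$ in absolute value. Hence $I_A(x,y)-I_A(x',y')\le2\tau CD+4C\delta/\tau=6C\sqrt{D\delta}$. The roles of the two pairs can be exchanged.
\end{proof}

The lemma describes the weak solutions as the zeros of the continuous function $\max_yI_A(\cdot,y)$. This also shows that the solutions considered in this section are measurable.

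\begin{theorem}[Rate without regularization]\label{thm:saa}
Let Assumption~\ref{ass} hold, and let $X_N^*$ be the set of weak solutions of VI$(X,F_N)$. Then
\[
\E\Big[\max_{x\in X_N^*}\G(x)\Big]\le c\,CD\sqrt{n/N}.
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:line}(a), every $x\in X_N^*$ satisfies
\[
\G(x)\le\sup_{x',y\in X}\big(I_F(x',y)-I_{F_N}(x',y)\big).
\]
The right side is the supremum of a centered empirical process, indexed by the functions $\xi\mapsto I_{\Phi(\cdot,\xi)}(x',y)$. These functions are bounded by $CD$. For $\delta\le D$, the set $X$ has a $\delta$-net with at most $(3D/\delta)^n$ points. By Lemma~\ref{lem:line}(b), the class has an $\eta$-net in the uniform norm of size ${\cal N}(\eta)\le(108\,C^2D^2/\eta^2)^{2n}$. Dudley's inequality \cite[Sec.~2.14]{VW96} bounds the expected supremum by
\[
\frac c{\sqrt N}\int_0^{CD}\sqrt{1+\ln{\cal N}(\eta)}\,d\eta\le c\,CD\sqrt{n/N}.\qedhere
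\]
\end{proof}

We now add regularization. Fix $x_0\in X$ and parameters $\mu_1,\dots,\mu_k\ge0$. For $j=1,\dots,k$, draw a fresh batch of $N$ samples with empirical mapping $F_N^{(j)}$, and let
\begin{equation}\label{alg}
x_j\text{ be a weak solution of VI}\big(X,F_N^{(j)}+\mu_j(\cdot-x_{j-1})\big).
\end{equation}
The case $k=1$ is Tikhonov-regularized SAA. We follow the progress of this scheme through the residual
\[
\rho_\mu(x)\triangleq\mu\|x-J_\mu^F(x)\| .
\]
By Lemma~\ref{lem:res}(b), replacing one sample moves $J^{F_N}_\mu(x^\circ)$ by at most
\begin{equation}\label{eq:stab}
\delta\triangleq2C/(\mu N).
\end{equation}

\begin{lemma}[A recursive bound on the residual]\label{lem:stage}
Let Assumption~\ref{ass} hold, $0<\mu\le\mu'$ and $x^\circ\in X$. Then $\hat x=J_\mu^{F_N}(x^\circ)$ satisfies
\[
\|\rho_{\mu'}(\hat x)\|_2\le\rho_\mu(x^\circ)+4C\sqrt{\mu'/(\mu N)} .
\]
\end{lemma}
\begin{proof}
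We first bound the length of the step. Let $p=J_\mu^F(x^\circ)$ and $y=p+t(\E\hat x-p)$ with $0<t<1$. The point $y$ is deterministic. By Lemma~\ref{lem:res}(a),
\begin{align*}
\mu\|y-\hat x\|^2\le{}&(F_N(y)-F(y))^T(y-\hat x)\\
&+(F(y)+\mu(y-x^\circ))^T(y-\hat x).
\end{align*}
The last term has nonpositive expectation, because $y-\E\hat x$ is a negative multiple of $y-p$ and $p$ is a weak solution. Thus $\mu\|y-\hat x\|_2\le\|F_N(y)-F(y)\|_2\le C/\sqrt N$. Letting $t\to0$ gives
\begin{equation}\label{eq:step}
\mu\|\hat x-x^\circ\|_2\le\rho_\mu(x^\circ)+C/\sqrt N .
\end{equation}

Next put $\hat p=J^F_{\mu'}(\hat x)$, $d=\hat x-\hat p$, $u=\hat p+d/4$ and $v=\hat x-d/4$. Then $v-u=d/2$. Lemma~\ref{lem:res}(a), used at $u$ and at $v$, gives
\begin{equation}\label{eq:two}
F(u)^Td\ge\mu'\|d\|^2,\quad F_N(v)^Td\le\mu\|\hat x-x^\circ\|\|d\| .
\end{equation}
Let a superscript $i$ indicate that $\xi_i$ has been replaced by an independent copy. By \eqref{eq:stab} and Lemma~\ref{lem:res}(b), this replacement moves each of $\hat x,\hat p,u,v$ by at most $\delta$. The pair $(u^i,v^i)$ has the law of $(u,v)$ and is independent of $\xi_i$. Therefore
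\begin{align*}
\E[F(u)^T(v-u)]&=\E[\Phi(u^i,\xi_i)^T(v^i-u^i)]\\
&\le\E[\Phi(u^i,\xi_i)^T(v-u^i)]+C\delta\\
&\le\E[\Phi(v,\xi_i)^T(v-u^i)]+C\delta\\
&\le\E[\Phi(v,\xi_i)^T(v-u)]+2C\delta ,
\end{align*}
where the middle inequality is monotonicity of $\Phi(\cdot,\xi_i)$. Averaging over $i$ and using \eqref{eq:two}, we obtain
\[
\mu'\|d\|_2^2\le\mu\|\hat x-x^\circ\|_2\|d\|_2+4C\delta .
\]
Hence $\mu'\|d\|_2\le\mu\|\hat x-x^\circ\|_2+C\sqrt{8\mu'/(\mu N)}$. Together with \eqref{eq:step} and $\mu\le\mu'$, this proves the claim.
\end{proof}

\begin{theorem}[Rate with $k$ regularized stages]\label{thm:stages}
Let Assumption~\ref{ass} hold. Put $q=N^{1/(2k+1)}$ and $\mu_j=(C/D)\,q^{\,j-k-1}$. Then scheme \eqref{alg} satisfies
\[
\E[\G(x_k)]\le(8k+2)\,CD\,N^{-k/(2k+1)} .
\]
\end{theorem}
\begin{proof}
Define $\mu_{k+1}=C/D$. We have $\rho_{\mu_1}(x_0)\le\mu_1D=Cq^{-k}$ and $\sqrt{q/N}=q^{-k}$. Apply Lemma~\ref{lem:stage} conditionally on $x_{j-1}$ for each $j$. By Minkowski's inequality,
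\[
\|\rho_{\mu_{k+1}}(x_k)\|_2\le(4k+1)Cq^{-k}.
\]
Let $p=J^F_{\mu_{k+1}}(x_k)$. Lemma~\ref{lem:res}(a) gives $\G(p)\le D\rho_{\mu_{k+1}}(x_k)$. Thus $\G(x_k)\le\G(p)+C\|x_k-p\|\le2D\rho_{\mu_{k+1}}(x_k)$.
\end{proof}

For $k=1$ the bound is $10\,CDN^{-1/3}$. For $k=\lceil\ln N\rceil$ it is ${\cal O}(CD\ln N/\sqrt N)$. The next result shows that the loss at $k=1$ disappears for smooth samples. Its proof is the second-moment argument of \cite{FV18}, applied to vectors.

\begin{proposition}[Rate for Lipschitz samples]\label{prop:lip}
Let Assumption~\ref{ass} hold, and let every $\Phi(\cdot,\xi)$ be $L$-Lipschitz. Then $\hat x=J_\mu^{F_N}(x_0)$ satisfies
\[
\E[\G(\hat x)]\le\mu D^2+\frac{CD}{\sqrt N}+\frac{8LCD}{\mu N}.
\]
\end{proposition}
\begin{proof}
By continuity, $\hat x$ solves the regularized problem in the usual sense. Monotonicity then gives $\G(\hat x)\le\mu D^2+D\|F_N(\hat x)-F(\hat x)\|$.

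Let $\E_i$ denote integration over $\xi_i$. Let $g_i$ be the average of $\Phi(\hat x^i,\xi_i)-F(\hat x^i)$ over the replacement sample. By \eqref{eq:stab}, $g_i$ is within $2L\delta$ of $\Phi(\hat x,\xi_i)-F(\hat x)$. Also $\E_ig_i=0$ and $\|g_i\|_2\le C$. For $i\ne j$,
\[
\E[g_i^Tg_j]=\E[(g_i-\E_jg_i)^T(g_j-\E_ig_j)]\le4L^2\delta^2 .
\]
It follows that $\|F_N(\hat x)-F(\hat x)\|_2\le C/\sqrt N+4L\delta$.
\end{proof}

\section{Hard Games and Lower Bounds}\label{sec:lower}
In this section $X=X_n$ is the product of two unit balls of $\Real^n$, so the VI has dimension $2n$. We write $x=(z,w)$.

\begin{definition}[Game]
A game is a problem on $X_n$ that satisfies Assumption~\ref{ass} with $C=30$, and in which $\Phi(\cdot,\xi)$ is a selection of $\partial_zf\times\partial_w(-f)$ for a function $f(z,w;\xi)$ that is convex in $z$ and concave in $w$.
\end{definition}

Other values of $C$ and $D$ follow by rescaling. For a game, convexity and concavity give
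\begin{equation}\label{eq:cc}
\Phi(x,\xi)^T(x-x')\ge f(z,w';\xi)-f(z',w;\xi).
\end{equation}
Consequently the duality gap is at least $\G$, and our lower bounds apply to it as well.

\begin{lemma}[A code]\label{lem:code}
For each integer $b\ge1$ there are vectors $g_t,h_t\in\Real^{13b}$, indexed by the subsets $t\subset[b]$, such that $\|g_t\|\le1$, $\|h_t\|=1$, $g_t^Th_t=1/4$, and $g_t^Th_{t'}\le0$ for $t\ne t'$.
\end{lemma}
\begin{proof}
Draw independent uniform vectors $\omega_t\in\{\pm(12b)^{-1/2}\}^{12b}$. By Hoeffding's inequality, a given pair has inner product above $1/2$ with probability at most $e^{-3b/2}$. Since $4^be^{-3b/2}<1$, some outcome has no such pair. Take $g_t=(\omega_t,-\frac12)/\sqrt2$ and $h_t=(\omega_t,1)/\sqrt2$, padded with zeros.
\end{proof}

We now describe a family of games. Its parameters are positive integers $B,b,\ell$ and real numbers $\beta>0$, $0<\kappa\le6$ and $0<\alpha\le1$. Set $M=Bb$ and $\theta=B^{-1/2}$, and assume
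\[
\ell M\le3N,\qquad n\ge14M+1 .
\]
The sample $\xi$ is uniform on $[M]$. We split $[M]$ into $B$ blocks of size $b$. For $s\subset[M]$, its part $s_m$ in block $m$ is regarded as a subset of $[b]$. The first $13M$ coordinates of $w$ form blocks $w_{[1]},\dots,w_{[B]}\in\Real^{13b}$. Define the following vectors of the $w$-space, with all other coordinates zero:
\[
V(s)_{[m]}=\frac{\ell|s_m|}N\,g_{s_m},\qquad W(s)_{[m]}=\theta\,h_{s_m}.
\]
They satisfy
\begin{equation}\label{eq:V}
\|V(s)_{[m]}\|\le3\theta^2,\quad\|V(s)\|\le3\theta,\quad\|W(s)\|=1 .
\end{equation}
For $i$ in block $m$, let
\[
H_i(w)=\max\Big\{0,\ \max_{t\ni i}g_t^Tw_{[m]}\Big\}.
\]

In the $z$-space, we place vectors of $\Real^M$ in the first $M$ coordinates. Let $P$ be the matrix that copies the next $13M$ coordinates of $z$ to the first $13M$ coordinates of $w$. Define
\[
a_i=e_i-\frac{\ell-1/2}N\mathbf 1_{[M]},\quad
z_s=\beta\mathbf 1_s+\frac{P^TV(s)}\kappa+\zeta_se_n ,
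\]
where the $e_i$ are the coordinate vectors. The scalars $\zeta_s$ are zero except in the proof of Theorem~\ref{thm:lowreg}. Note that $\|a_i\|\le4$ and $\kappa Pz_s=V(s)$. The parameters will always be chosen so that $\|z_s\|\le1$. Let $K$ be the convex hull of the points $z_s$, and let $p_s=(z_s,0)$. The payoff is
\begin{align}
f(z,w;i)={}&11\,\dist(z,K)-a_i^Tz+\kappa(Pz)^Tw\notag\\
&-H_i(w)-\alpha\|w\| .\label{eq:game}
\end{align}
We use the zero subgradient of $\dist(\cdot,K)$ on $K$, and any Borel selection of the other subgradients. The two components of $\Phi$ have norms at most $21$ and $8$, so \eqref{eq:game} defines a game.

For a batch of samples, let $N_i$ count the occurrences of $i$. Put
\[
S=\{i:N_i\ge\ell\},\quad\bar a=\sum_i\frac{N_i}Na_i,\quad\bar H=\sum_i\frac{N_i}NH_i .
\]
By \eqref{eq:cc}, for every $s\subset[M]$ and $x\in X$,
\begin{align}
F_N(x)^T(x-p_s)\ge{}&11\,\dist(z,K)-\bar a^T(z-z_s)\notag\\
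&+\bar H(w)-V(s)^Tw+\alpha\|w\| .\label{eq:key}
\end{align}

\begin{lemma}[The sampled solution]\label{lem:trap}
Let $R$ be monotone on $X$, and write $R(p_S)=(r_z,r_w)$. Suppose that $\|r_z\|\le6$, $\|r_w\|<\alpha$, and
\begin{equation}\label{eq:margin}
r_z^T(z_S-z_t)<\frac{\beta\,|S\triangle t|}{2N}\quad\text{for all }t\ne S .
\end{equation}
Then $p_S$ is the only weak solution of VI$(X,F_N+R)$.
\end{lemma}
\begin{proof}
All $H_i$ are nonnegative. If $i\in S$ lies in block $m$, then $N_i\ge\ell$ and $H_i(w)\ge g_{S_m}^Tw_{[m]}$. Hence $\bar H(w)\ge V(S)^Tw$. Also,
\[
\bar a^T(z_S-z_t)=\frac\beta N\sum_{i\in S\triangle t}\big|N_i-\ell+\tfrac12\big|\ge\frac{\beta|S\triangle t|}{2N}.
\]
By \eqref{eq:margin}, the function $(r_z-\bar a)^T(\cdot-z_S)$ is therefore positive on $K\setminus\{z_S\}$.

Now use \eqref{eq:key}, monotonicity of $R$, and $\|r_z-\bar a\|\le10$. For $x\ne p_S$, we find that $(F_N+R)(x)^T(x-p_S)$ is at least
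\[
\dist(z,K)+(r_z-\bar a)^T(\Pi_Kz-z_S)+(\alpha-\|r_w\|)\|w\|>0 .
\]
So $p_S$ is a weak solution. Any other point $x'$ violates the definition of a weak solution at $y=(x'+p_S)/2$.
\end{proof}

\begin{lemma}[The gap near the sampled solution]\label{lem:gap}
For all $s\subset[M]$ and $x\in X$,
\[
\G(x)\ge\gamma(s)-\alpha-\Gamma\|x-p_s\| ,
\]
where $\gamma(s)=\frac\theta4|s|\big(\frac\ell N-\frac1M\big)$ and $\Gamma=\|\E a_\xi\|+\kappa+4\theta+\alpha$.
\end{lemma}
\begin{proof}
Take $y=(z_s,W(s))$ in \eqref{eq:gap}. By Lemma~\ref{lem:code}, $H_i(W(s))$ equals $\theta/4$ if $i\in s$, and $0$ otherwise. Since the $H_i$ and the norm are positively homogeneous,
\[
F(y)^T(p_s-y)=V(s)^TW(s)-\E[H_\xi(W(s))]-\alpha=\gamma(s)-\alpha .
\]
The mean subgradient of $H_\xi$ has $B$ blocks of norm at most $1/B$, so its norm is at most $\theta$. Together with \eqref{eq:V}, this gives $\|F(y)\|\le\Gamma$, and the claim follows.
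\end{proof}

\begin{theorem}[Lower bound without regularization]\label{thm:lowsaa}
Let $n\ge29$ and $N\ge2$. There is a game on $X_n$ for which VI$(X_n,F_N)$ always has a unique weak solution $\hat x$, and
\[
\E[\G(\hat x)]\ge c\min\{1,\sqrt{n/N}\}.
\]
\end{theorem}
\begin{proof}
Take $B=1$, $b=M=\min\{N,\lfloor(n-1)/14\rfloor\}$, $\kappa=6$ and $\beta=1/(2\sqrt M)$. Then $M\ge2$, and \eqref{eq:V} will give $\|z_s\|\le1$.

The count $N_1$ is binomial, with mean $\lambda=N/M\ge1$ and variance $\sigma^2\in[\lambda/2,\lambda]$. Its fourth central moment is at most $\sigma^2+3\sigma^4\le5\sigma^4$. By H\"older's inequality,
\[
\E(N_1-\lambda)_+=\tfrac12\E|N_1-\lambda|\ge\frac\sigma{2\sqrt5}\ge\frac{2\sigma}9 .
\]
The Paley--Zygmund inequality then shows that $N_1\ge\lambda+\sigma/9$ with probability at least $1/80$. Take $\ell=\lceil\lambda+\sigma/9\rceil$, which is at most $3\lambda$. We obtain
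\[
\E[\gamma(S)]\ge\frac14\cdot\frac M{80}\cdot\frac\sigma{9N}\ge c\sqrt{M/N}.
\]
Set $\alpha=\E[\gamma(S)]/2$. Lemma~\ref{lem:trap} with $R=0$ gives $\hat x=p_S$, and Lemma~\ref{lem:gap} completes the proof.
\end{proof}

To defeat a regularizer, we use many blocks, so that each sample moves $z_S$ only slightly. Given $b\le N$ and $\beta>0$, we choose
\begin{equation}\label{eq:par}
B=\lceil2N/b\rceil,\quad\ell=1,\quad\alpha=\theta/44,\quad\kappa=6\theta^2/\beta .
\end{equation}
Then $2N\le M\le3N$, so $n\ge43N$ is a sufficient dimension. The conditions $\kappa\le6$ and $\|z_s\|\le1$ will be checked in each application.

\begin{lemma}[Estimates for many blocks]\label{lem:many}
Under \eqref{eq:par}, the following hold.

(a) $b/3\le\theta^2N\le b/2$, $\E[\gamma(S)]-\alpha\ge\theta/15$, $\E\|\bar a\|\le3\theta$, and $\Gamma\le\kappa+6\theta$.

(b) The points $q_s=z_s-\zeta_se_n$ satisfy $\|q_s\|^2\le6\beta^2N$, and
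\[
(q_s-q_{t'})^T(q_s-q_t)\le2\beta^2|s\triangle t|\quad\text{for all }s,t,t' .
\]
\end{lemma}
\begin{proof}
(a) The first claim follows from $\theta^2=b/M$. Counting pairs of equal samples gives $\E|S|\ge N-N^2/(2M)\ge3N/4$. Since $\gamma(S)\ge\theta|S|/(8N)$, we have $\E[\gamma(S)]\ge3\theta/32$, which gives the second claim. The other two follow from $\|\E a_\xi\|\le\sqrt M/(6N)\le\theta$ and $\|\bar a-\E a_\xi\|_2\le N^{-1/2}\le2\theta$.

(b) By \eqref{eq:V}, every block of $V(s)/\kappa$ has norm at most $\beta/2$. Thus $\|q_s\|^2\le\beta^2(M+B/4)\le6\beta^2N$. In the inner product, the first $M$ coordinates contribute at most $\beta^2|s\triangle t|$. At most $|s\triangle t|$ blocks of $V(s)$ and $V(t)$ differ, and each of them contributes at most $\beta^2$.
\end{proof}

In the next theorem, the regularizer may depend on $N$ and $n$. It may be nonsmooth, and it need not be a subgradient mapping.

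\begin{theorem}[Lower bound for every regularizer]\label{thm:lowreg}
Let $N\ge72^3$ and $n\ge87N^{7/3}$. For every Borel monotone mapping $R:X_n\to\Real^{2n}$ there is a game on $X_n$ such that
\[
\E[\G(\hat x)]\ge cN^{-1/3},
\]
however the weak solution $\hat x$ of VI$(X_n,F_N+R)$ is selected.
\end{theorem}
\begin{proof}
Use \eqref{eq:par} with $b=\lfloor2N^{1/3}\rfloor\ge144$ and $\beta=1/(\theta N)$. Lemma~\ref{lem:many} gives $N^{-1/3}/\sqrt3\le\theta\le N^{-1/3}$. Hence
\[
\kappa=6\theta^3N\le6,\qquad\|q_s\|^2\le\frac6{\theta^2N}\le\frac{18}b\le\frac18 .
\]

\textbf{(a) A large regularizer:} Suppose that $\|R(p)\|\ge\alpha$ at some point $p=(z,0)$ with $\|z\|=1/2$. Let $e=R(p)/\|R(p)\|$, and take the constant mapping $\Phi=-\alpha e/2$, which is a game. Testing a weak solution $\hat x$ at $y=p$ gives $e^T\hat x\le e^Tp\le1/2$. Since $e\in X_n$, we obtain $\G(\hat x)\ge\frac\alpha2(1-e^T\hat x)\ge\alpha/4$, as required.

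\textbf{(b) A small regularizer:} Now suppose that $\|R(z,0)\|<\alpha$ whenever $\|z\|=1/2$. In the game \eqref{eq:game}, choose
\[
\zeta_s=(1/4-\|q_s\|^2)^{1/2},
\]
so that $\|z_s\|=1/2$. Because $\zeta_s\ge\|q_s\|$ for all $s$, we have $|\zeta_s-\zeta_t|\le\|q_s-q_t\|$. Lemma~\ref{lem:many}(b) then gives
\begin{equation}\label{eq:dist}
\|z_s-z_t\|^2\le4\beta^2|s\triangle t| .
\end{equation}

Let $U$ be a uniformly random orthogonal $n\times n$ matrix, and consider the game $f(U^Tz,w;i)$. Solving it with regularizer $R$ is equivalent to solving \eqref{eq:game} with the monotone regularizer
\[
R^U(z,w)=\mathrm{diag}(U^T,I)\,R(Uz,w),
\]
and this change of variables preserves the gap. Fix the samples, and write $R^U(p_S)=(r_z,r_w)$. Both components have norm less than $\alpha$. To apply Lemma~\ref{lem:trap}, it remains to check \eqref{eq:margin}.

Write $r_z=\lambda z_S+r_\perp$ with $r_\perp\perp z_S$. Then $|\lambda|\le2\alpha$. If $O$ is orthogonal and fixes $z_S$, replacing $U$ by $UO$ changes $r_\perp$ to $O^Tr_\perp$. So the law of $r_\perp$ is rotation invariant in $z_S^\perp$. Let $\Pi$ be the projection on the span of all the $z_t$, whose dimension is at most $43N$. Since $\beta^{-2}\le N^{4/3}$,
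\[
\E_U\|\Pi r_\perp\|^2\le\frac{43N\alpha^2}{n-1}\le\frac{\alpha^2\beta^2}2 .
\]
Thus $\|\Pi r_\perp\|\le\alpha\beta$ with probability at least $1/2$. All the $z_t$ have the same norm, so on this event \eqref{eq:dist} gives, for $t\ne S$,
\begin{align*}
r_z^T(z_S-z_t)&\le\tfrac12|\lambda|\,\|z_S-z_t\|^2+\alpha\beta\|z_S-z_t\|\\
&\le6\alpha\beta^2|S\triangle t|=\frac{6\beta|S\triangle t|}{44N}.
\end{align*}
This is \eqref{eq:margin}, and hence $p_S$ is the only weak solution.

By Lemma~\ref{lem:gap}, the gap is at least $(\gamma(S)-\alpha)_+$ on this event, and it is nonnegative otherwise. By Lemma~\ref{lem:many}(a), the average of this lower bound over $U$ and the samples is at least $\theta/30$. Some fixed $U$ therefore gives $\E[\G(\hat x)]\ge\theta/30$.
\end{proof}

Finally, we turn to scheme \eqref{alg}. Its $k$ parameters must leave a wide range of scales unused, and we place the coupling $\kappa$ in that range. Stages with a smaller parameter then end at a point $p_S$. Stages with a larger parameter cannot move far from it.

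\begin{theorem}[Lower bound for $k$ stages]\label{thm:lowstages}
Let $k\ge1$, $N\ge(5400k)^{2k+1}$ and $n\ge43N$. For any numbers $\mu_1,\dots,\mu_k\ge0$ there is a game on $X_n$ for which scheme \eqref{alg}, started at $x_0=0$, satisfies
\[
\E[\G(x_k)]\ge c\,k^{-1/2}N^{-k/(2k+1)} .
\]
\end{theorem}
\begin{proof}
Use \eqref{eq:par} with $b=\lfloor N^{1/(2k+1)}/(5400k)\rfloor$, and put $Q=5400kb$. Then $Q^{2k+1}\le N$, and Lemma~\ref{lem:many}(a) gives
\[
\theta Q^k\le1,\qquad\theta\ge\frac{N^{-k/(2k+1)}}{180\sqrt k}.
\]
It suffices to prove $\E[\G(x_k)]\ge\theta/30$.

Suppose first that $\mu_j>4k\theta$ for all $j$. Take the constant mapping $\Phi=-\theta e$ for a unit vector $e$. Lemma~\ref{lem:res}(b) with $A'=0$ gives $\|x_j-x_{j-1}\|\le1/(4k)$. Hence $\G(x_k)\ge3\theta/4$.

Otherwise some $\mu_j$ is at most $4k\theta$. The other $k-1$ parameters miss one of the $k$ open intervals
\[
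(4k\theta Q^i,\ 4k\theta Q^{i+1}),\qquad i=0,\dots,k-1 .
\]
Let $\bar\mu$ be the left endpoint of such an interval. Call stage $j$ \emph{low} if $\mu_j\le\bar\mu$, and \emph{high} if $\mu_j\ge Q\bar\mu$. Every stage is low or high, and at least one is low.

Use the game \eqref{eq:game} with $\beta=1/(5\bar\mu N)$ and $\zeta_s=0$. By Lemma~\ref{lem:many} and $4\theta\le\bar\mu\le4k\theta Q^{k-1}$,
\[
10b\bar\mu\le\kappa\le15b\bar\mu\le1,\quad\Gamma\le30b\bar\mu,\quad\|z_s\|\le1 .
\]
Write $x_j=(z^j,w^j)$, and let $S^j$ and $\bar a^j$ belong to batch $j$.

\textbf{(a) Every $z^j$ lies in $K$:} We have $z^0=z_\emptyset\in K$. Suppose that $z^{j-1}\in K$ and $z^j\notin K$. Let $\nu$ be the unit vector along $z^j-\Pi_Kz^j$, and let $z'=(z^j+\Pi_Kz^j)/2$. The gradient of $\dist(\cdot,K)$ at $z'$ is $\nu$, and $(z'-z^{j-1})^T\nu\ge0$. At $y=(z',w^j)$, the mapping in \eqref{alg} therefore has inner product at least $11-4-6>0$ with $(\nu,0)$. But $y-x_j$ is a negative multiple of $(\nu,0)$. This contradicts the definition of $x_j$.

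\textbf{(b) High stages:} Let stage $j$ be high. Part (a) and \eqref{eq:V} give $\|\kappa Pz^j\|\le3\theta$. So at $y=(z^j,w^j/2)$ we have $F_N^{(j)}(y)^T(0,w^j)\ge-3\theta\|w^j\|$. Lemma~\ref{lem:res}(a) at this point yields $-3\theta\|w^j\|\le\mu_j(w^{j-1}-w^j)^Tw^j$. Hence
\begin{equation}\label{eq:w}
\|w^j\|\le\|w^{j-1}\|+\frac{3\theta}{Q\bar\mu}.
\end{equation}
Next fix any $s$, and let $y=(x_j+p_s)/2$. Relation \eqref{eq:key} and Lemma~\ref{lem:res}(a) give
\begin{align*}
-(\|\bar a^j\|+3\theta)\|x_j-p_s\|&\le F_N^{(j)}(y)^T(x_j-p_s)\\
&\le\mu_j(x_{j-1}-x_j)^T(x_j-p_s).
\end{align*}
It follows that
\begin{equation}\label{eq:move}
\|x_j-p_s\|\le\|x_{j-1}-p_s\|+\frac{\|\bar a^j\|+3\theta}{Q\bar\mu}.
\end{equation}

\textbf{(c) Low stages:} We show by induction that $x_j=p_{S^j}$ at every low stage. Apply Lemma~\ref{lem:trap} with $R=\mu_j(\cdot-x_{j-1})$. First, $\|r_z\|\le2\bar\mu\le6$. Second, $w$ vanishes at the start and after each earlier low stage, so \eqref{eq:w} gives $\|r_w\|\le3k\theta/Q<\alpha$. Third, $z^{j-1}$ is a convex combination of the points $z_{t'}$. Lemma~\ref{lem:many}(b) therefore gives
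\[
r_z^T(z_{S^j}-z_t)\le2\bar\mu\beta^2|S^j\triangle t|=\frac{2\beta|S^j\triangle t|}{5N},
\]
which implies \eqref{eq:margin}. This completes the induction.

Let $S$ be the set of the last low stage. By \eqref{eq:move} and Lemma~\ref{lem:many}(a), we have $\E\|x_k-p_S\|\le6k\theta/(Q\bar\mu)$. Lemma~\ref{lem:gap} now gives
\[
\E[\G(x_k)]\ge\frac\theta{15}-30b\bar\mu\cdot\frac{6k\theta}{Q\bar\mu}=\frac\theta{30}.\qedhere
\]
\end{proof}

\section{Concluding Remarks}\label{sec:conc}
We determined the worst-case number of samples that SAA needs to reach expected gap $\epsilon$ when the sampled mappings are bounded and monotone. It is of order $n/\epsilon^2$ without regularization. In high dimension, it is of order $\epsilon^{-3}$ with the best fixed monotone regularizer, and of order $\epsilon^{-2-1/k}$ with a fixed number $k$ of prescribed Tikhonov stages. On this class, SA therefore has a polynomial statistical advantage over regularized SAA, which it does not have in convex minimization. Our lower bounds do not cover random regularizers or stage parameters selected from the data. We have also not determined the best regularized rates in dimensions below those required by Theorems~\ref{thm:lowreg} and~\ref{thm:lowstages}.

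\begin{thebibliography}{99}
\bibitem{FP03} F.~Facchinei and J.-S.~Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.
\bibitem{NJLS09} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro, ``Robust stochastic approximation approach to stochastic programming,'' \emph{SIAM J. Optim.}, vol.~19, 2009.
\bibitem{JNT11} A.~Juditsky, A.~Nemirovski, and C.~Tauvel, ``Solving variational inequalities with stochastic mirror-prox algorithm,'' \emph{Stochastic Systems}, vol.~1, 2011.
\bibitem{YNS14} F.~Yousefian, A.~Nedi\'c, and U.~V.~Shanbhag, ``Optimal robust smoothing extragradient algorithms for stochastic variational inequality problems,'' arXiv:1403.5591, 2014.
\bibitem{GOR99} G.~G\"urkan, A.~Y.~\"Ozge, and S.~M.~Robinson, ``Sample-path solution of stochastic variational inequalities,'' \emph{Math. Program.}, vol.~84, 1999.
\bibitem{Xu10} H.~Xu, ``Sample average approximation methods for a class of stochastic variational inequality problems,'' \emph{Asia-Pac. J. Oper. Res.}, vol.~27, 2010.
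\bibitem{SSSS09} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan, ``Stochastic convex optimization,'' in \emph{Proc. COLT}, 2009.
\bibitem{Fel16} V.~Feldman, ``Generalization of ERM in stochastic convex optimization: The dimension strikes back,'' in \emph{Proc. NeurIPS}, 2016.
\bibitem{CLY24} D.~Carmon, R.~Livni, and A.~Yehudayoff, ``The sample complexity of ERMs in stochastic convex optimization,'' in \emph{Proc. AISTATS}, 2024.
\bibitem{ZHWZ21} J.~Zhang, M.~Hong, M.~Wang, and S.~Zhang, ``Generalization bounds for stochastic saddle point problems,'' in \emph{Proc. AISTATS}, 2021.
\bibitem{BGM23} R.~Bassily, C.~Guzm\'an, and M.~Menart, ``Differentially private algorithms for the stochastic saddle point problem with optimal rates for the strong gap,'' in \emph{Proc. COLT}, 2023.
\bibitem{BGM24} R.~Bassily, C.~Guzm\'an, and M.~Menart, ``Private algorithms for stochastic saddle points and variational inequalities: Beyond Euclidean geometry,'' in \emph{Proc. NeurIPS}, 2024.
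\bibitem{ADS26} F.~Areces, J.~C.~Duchi, and M.~Sommers, ``Random tilts to find stationary points in stochastic convex optimization,'' arXiv:2609.17798, 2026.
\bibitem{BE02} O.~Bousquet and A.~Elisseeff, ``Stability and generalization,'' \emph{J. Mach. Learn. Res.}, vol.~2, 2002.
\bibitem{AZ18} Z.~Allen-Zhu, ``How to make the gradients small stochastically: Even faster convex and nonconvex SGD,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{AKL21} I.~Amir, T.~Koren, and R.~Livni, ``SGD generalizes better than GD (and regularization doesn't help),'' in \emph{Proc. COLT}, 2021.
\bibitem{BL26} T.~Burla and R.~Livni, ``All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension,'' arXiv preprint, 2026.
\bibitem{DF64} H.~Debrunner and P.~Flor, ``Ein Erweiterungssatz f\"ur monotone Mengen,'' \emph{Arch. Math.}, vol.~15, 1964.
\bibitem{VW96} A.~W.~van der Vaart and J.~A.~Wellner, \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
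\bibitem{FV18} V.~Feldman and J.~Vondr\'ak, ``Generalization bounds for uniformly stable algorithms,'' in \emph{Proc. NeurIPS}, 2018.
\end{thebibliography}
\end{document}
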